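\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newcommand{\A}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\mathrm{df}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{An Annealing Approach to Best Subset of Groups Selection:\\ The Exact Oracle Risk for Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle\sloppy

\begin{abstract}
\noindent Best subset of groups selection (BSGS) predicts well for every design, but its polynomial-time substitutes are known to match it only under restrictions on the correlation between groups. We show that these restrictions can be dropped, with no loss even in the leading constant, when the nonzero coefficients are Gaussian and the groups are not too small. For every design, every set of $s$ relevant groups with $d$ variables in total, and a single response vector, our polynomial-time estimator has risk at most $(1+o(1))\sigma^2(d+sn^{o(1)})/n$, provided the dimension and the signal-to-noise ratio are polynomial in $n$. Once the average relevant group has $\exp\{(\log n)^{3/4}\}$ variables, this is the risk of least squares on the true groups. For arbitrary coefficients with a fixed relative Gaussian perturbation, the loss is a constant factor. With Gaussian coefficients and a signal condition, the method also recovers the true groups whenever any $(1+\alpha)s$ groups are linearly independent, for any fixed $\alpha>0$. The restricted condition number may grow polynomially.
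\end{abstract}

\section{Introduction}
We study regression with $p$ predictors that come in $J$ disjoint groups:
\[
y=\mu+\varepsilon,\qquad \mu=\sum_{j=1}^JX_j\beta^*_j+e .
\]
Here $y\in\R^n$ is the response, $X_j\in\R^{n\times p_j}$ and $\beta_j^*\in\R^{p_j}$ belong to the $j$th group, and the noise $\varepsilon$ has variance $\sigma^2$ in each coordinate. The vector $e$ is an approximation error, which is zero in the group linear model. The set $\A^*$ of groups with $\beta_j^*\ne0$ has $s^*$ elements and contains $\#\{\A^*\}$ variables. Best subset of groups selection (BSGS) with model size $s$ solves
\begin{equation}\label{bsgs}
\min_\beta\ \|y-X\beta\|^2\quad\text{s.t.}\quad |\{j:\beta_j\neq0\}|\leqslant s .
\end{equation}
An oracle who knows $\A^*$ and uses least squares has total squared error at most $\sigma^2\#\{\A^*\}$ on average. For groups of equal size, BSGS has error of order $\sigma^2(\#\{\A^*\}+s^*\log J)$, whatever the design. Thus the statistical price of selection is additive. It is paid once per group, and it is negligible for large groups. We ask whether the same is true of the computational price.

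The usual efficient methods need conditions on the design. The group Lasso \cite{YL} attains the rate of BSGS under restricted eigenvalue conditions \cite{HZ,LPGT}, and the sharp block isometry condition for its noiseless version is given in \cite{CL}. Our starting point is the work of Zhang, Zhu, Zhu and Wang \cite{ZZZW}. They prove that a group-splicing algorithm recovers $\A^*$ in polynomial time under a correlation condition, which they verify when the sparse eigenvalues of $X^\top X/n$ lie in $[0.812,1.188]$. In the worst case some condition is unavoidable. Problem \eqref{bsgs} is NP-hard \cite{Nat}, and conditional lower bounds extend to approximate solutions and to prediction by sparse estimators \cite{FKT,ZWJ,LMW}.

Another line of work makes the signal random. Average-case guarantees for convex methods still assume incoherence \cite{CP,ER,BDC}. For designs with independent Gaussian entries, message passing with a block James--Stein denoiser approaches the oracle sampling limit as the groups grow \cite{DJM}. Rescaling the columns helps when the correlations come from a few latent factors \cite{KKMR}. The closest result for arbitrary designs is due to Chandrasekaran, Meka and Stavropoulos \cite{CMS}. For ungrouped variables, a uniformly random support of size $k$ and arbitrary coefficients, they obtain mean squared error of order $\sigma k(k+\sqrt{\log p})/\sqrt n$, up to a doubly logarithmic factor in a condition number. The oracle error is $\sigma^2k/n$.

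We let an adversary choose both the design and the relevant groups. Only the nonzero coefficients are perturbed, in the spirit of smoothed analysis \cite{ST}. When the dimension and the signal-to-noise ratio are polynomial in $n$, we prove the following.
\begin{itemize}
\item The computational price of selection is additive, and is at most $\sigma^2n^{o(1)}$ per relevant group. For Gaussian coefficients and groups above a subpolynomial size, a polynomial-time estimator therefore attains the oracle risk with leading constant one, for every design.
\item For such groups the method recovers $\A^*$, and solves \eqref{bsgs} exactly, under a lower sparse eigenvalue condition and a signal condition. The correlation condition of \cite{ZZZW} is not needed.
\item In sparse additive models with random smooth components, the rate $s^*n^{-2b/(2b+1)}$ is attainable in polynomial time. There is no logarithmic loss and no assumption on the dependence among the covariates.
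\end{itemize}

The method borrows several ideas. Its objective is the marginal likelihood of sparse Bayesian learning \cite{Tip,WR}. One of its two weight updates follows Clarkson's reweighting scheme \cite{Cla}. It adds noise to limit the bias from reusing data, as in adaptive data analysis \cite{Dwo,RZ}, and it splits Gaussian noise as in \cite{RY,LDWR}.

\subsection{Organization}
Section~2 describes the algorithms. Section~3 states their statistical and computational guarantees, and Section~4 lists the limitations. The appendix contains complete proofs.

\subsection{Notations}
For a set $\A$ of groups, let $\#\{\A\}=\sum_{j\in\A}p_j$, let $X_\A$ collect the corresponding columns, and let $P_\A$ be the projection onto their span. For a subspace $U$, the projections onto $U$ and $U^\perp$ are $P_U$ and $P_U^\perp$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. We put
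\[
c_*(T)=\min_{|\A|\leqslant T}\lambda_{\min}(X_\A^\top X_\A/n).
\]
The letter $C$ denotes absolute constants. A known number $N$ bounds the dimensions and the signal-to-noise ratio, as specified in (C3), and $L=\log N$. The accuracy parameter $\eta$ satisfies $L^{-1/2}\leqslant\eta\leqslant1/100$, which can be arranged by enlarging $N$. In Section~2 and the appendix we rescale so that $\sigma=1$.

\section{Methodology}
Section~2.1 introduces a working covariance and a way of querying the data. Section~2.2 uses them to estimate $\mu$, and Section~2.3 selects the groups.

\subsection{Working covariance and noisy queries}
A \emph{state} consists of a subspace $V\subseteq\R^n$, weights $w_1,\ldots,w_J>0$ and a ridge parameter $\lambda\geqslant\eta^2$. It determines
\begin{gather*}
\Sigma=\lambda I+\sum_jw_jP_V^\perp X_jX_j^\top P_V^\perp,\qquad \Omega=\Sigma^{-1}P_V^\perp,\qquad \df=\tr(I-\lambda\Sigma^{-1}),\\
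Z_j=\Omega^{1/2}X_j,\qquad M_j=Z_j^\top Z_j .
\end{gather*}
Let $v_j$ be a leading unit eigenvector of $M_j$ and let $q_j=Z_jv_j/\|Z_jv_j\|$, with $q_j=0$ if $M_j=0$. The state also determines the unobserved quantities
\[
Q=\mu^\top\Omega\mu,\qquad S_j=\|X_j^\top\Omega\mu\|^2,\qquad \Psi=\log\det(\Sigma/\lambda)+Q .
\]
We change the state by three moves, where $a\in(0,1)$ is a cooling rate.
\begin{itemize}
\item \emph{Absorbing} a vector $x$ replaces $V$ by $V+\R x$.
\item \emph{Raising} a set of groups multiplies their weights by $1+\eta$.
\item \emph{Cooling} multiplies all weights by $1-a$ and replaces $\lambda$ by $\max\{(1-a)\lambda,\eta^2\}$.
\end{itemize}
A prime denotes the value after a move.

\begin{lemma}\label{moves}
\begin{itemize}
\item[(i)] We have $\sum_jw_jZ_jZ_j^\top\preceq I$. Absorbing and raising give $\Omega'\preceq\Omega$, and cooling gives $\Omega'\preceq\Omega/(1-a)$.
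\item[(ii)] Absorbing $x$ gives $Q'=Q-(x^\top\Omega\mu)^2/x^\top\Omega x$, with $0/0=0$, and $\Psi'\leqslant\Psi$.
\item[(iii)] Raising gives $\Psi'\leqslant\Psi$ if every raised group has $S_j\geqslant(1+\eta)\tr M_j$.
\item[(iv)] Cooling gives $\Psi'\leqslant\Psi+aQ'$. If $\lambda=\eta^2$, it gives $\Psi'\leqslant\Psi+aQ'-a\,\df$.
\end{itemize}
\end{lemma}

The lemma suggests where the constant one comes from. Suppose that $e=0$, that $\beta_j^*\sim\mathcal N(0,\gamma_jI)$ for $j\in\A^*$, and that the state is independent of $\beta^*$. Then $S_j$ is typically at least $\gamma_j\|M_j\|_F^2\geqslant\gamma_j(\tr M_j)^2/p_j$. If no group is worth raising, $S_j$ is also at most about $\tr M_j$. Hence $\gamma_j\tr M_j$ is at most about $p_j$, and
\[
Q\leqslant\sum_{j\in\A^*}\|\beta_j^*\|\sqrt{S_j}
\]
is at most about $\#\{\A^*\}$. By (iv), cooling then brings $\df$ down to about $\#\{\A^*\}$. The design does not enter this heuristic.

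The difficulty is that the state must be learned from the one available response, so it depends on $\beta^*$. We limit this dependence by using the data only through queries. A \emph{query at level $\tau$} returns
\[
z=\Omega^{1/2}\mu+\tau\xi ,
\]
where $\Omega$ belongs to the current state and $\xi\sim\mathcal N(0,I)$ is fresh.

\begin{lemma}\label{split}
Let $\varepsilon\sim\mathcal N(0,I)$ be independent of $\mu$, and fix finitely many levels with $\sum\tau^{-2}\leqslant\eta^3$. From $y$ one can generate answers to queries at these levels, for adaptively chosen states. One can also generate $y_0=\mu+\varepsilon_0$, where $\varepsilon_0\sim\mathcal N(0,\sigma_0^2I)$ is independent of $\mu$ and of the answers, and $\sigma_0^2\leqslant1/(1-\eta)$.
\end{lemma}

\subsection{Annealed group-reweighting algorithm}
A very noisy query reveals little about most directions of a large group, and still estimates $S_j$ well by averaging over them. This fails when a few eigenvalues of $M_j$ are much larger than the others, which an arbitrary design can cause at any time. We therefore keep a second set of weights $u_j$, used only to absorb leading directions. Absorbing a direction costs one dimension instead of $p_j$, and this makes the price of selection additive.

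The algorithm has $R$ \emph{epochs}. Each epoch contains $B$ \emph{blocks} of $I_0$ \emph{steps}. The parameters are
\begin{gather*}
\zeta=(L^2\log L/\eta)^{1/3},\qquad F=\exp(2\zeta^2/L),\qquad \ell=20L,\qquad H=\lceil N^3\rceil,\\
I_0=\lceil20L/\eta^3\rceil H,\qquad a=\eta/I_0,\qquad B=\lceil\zeta^2/(\eta L)\rceil,\qquad R=\lceil5L/(\eta^2B)\rceil,\\
\tau_1^2=R(R+1)\exp(\zeta)/\eta^3,\qquad \tau_2^2=4FB(I_0/H)\tau_1^2,\qquad \kappa=5\ell\tau_2^4/\eta^2 .
\end{gather*}
Put $\Theta_j=\tr M_j+\kappa\|M_j\|$.

Step $i$ has a \emph{tier} $h_i$, drawn independently and uniformly from $\{1,\ldots,H\}$. A high tier reveals little and detects only large scores. In this way a group is raised at a rate proportional to $\sqrt{S_j/\Theta_j}$. We call the tiers \emph{regular} if every block contains more than $8L/\eta^2$ steps with $h_i=1$ and satisfies $\sum_ih_i^{-2}\leqslant4I_0/H$. For regular tiers, the queries of Algorithm~\ref{alg1} satisfy
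\begin{equation}\label{budget}
\sum_{\text{steps of one epoch}}(h_i\tau_2)^{-2}\leqslant\frac1{F\tau_1^2},\qquad
\sum_{\text{all queries}}\tau^{-2}\leqslant\frac{2R}{\tau_1^2}\leqslant\eta^3 ,
\end{equation}
so Lemma~\ref{split} applies.

\begin{algorithm}[ht]
\caption{Annealed group reweighting}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $X_1,\ldots,X_J$, $y$, $N$, $\eta$.
\STATE Draw the tiers. If they are not regular, return $\hat U=\{0\}$, $y_0=y$, $\hat\mu=0$. Otherwise use Lemma~\ref{split} to obtain $y_0$ and to answer the queries.
\STATE Set $V=\{0\}$, $\lambda=N^4$, and $w_j=1$, $u_j=1/N$ for all $j$.
\FOR{$t=1,\ldots,R$}
\STATE\label{sample} Let $W=\sum_ju_j$ and draw $\nu$ uniformly from $\{0,\ldots,\lceil W\rceil-1\}$. Repeat $\nu$ times: draw $j$ with probability $u_j/W$ and absorb $X_jv_j$, computed in the current state.
\STATE\label{probe} Query $z$ at level $\tau_1$. Group $j$ is \emph{hit} if $|q_j^\top z|>2\sqrt{2\ell}\,\tau_1$. Multiply $u_j$ by $\exp(\zeta)$ for every group that is hit.
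\STATE\label{sat} Absorb all columns of every group with $u_j\geqslant p_j$.
\FOR{each of the $BI_0$ steps of the epoch, with tier $h$,}
\STATE Query $z$ at level $h\tau_2$ and put $\hat S_j=\|Z_j^\top z\|^2-h^2\tau_2^2\tr M_j$.
\STATE Raise all groups with $w_j\leqslant N^7$ and $\hat S_j>(1+4\eta)h^2\Theta_j$.
\STATE Record the state if $\lambda=\eta^2$. Then cool.
\ENDFOR
\ENDFOR
\STATE Take a recorded state with the smallest $\df$. Let $\hat U$ be spanned by $V$ and the eigenvectors of $\Sigma$ with eigenvalue at least $\eta$.
\ENSURE $\hat U$, $y_0$ and $\hat\mu=P_{\hat U}y_0$.
\end{algorithmic}
\end{algorithm}

The subspace $\hat U$ lies in the column space of $X$, so $\hat\mu=X\hat\beta$ for some $\hat\beta$. The algorithm does not need to know $s^*$.

\subsection{Group selection algorithm}
Suppose all groups have size $K$. Given an upper bound $T$ on the model size, we keep the groups closest to $\hat U$ and then discard those that do not improve the fit.

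\begin{algorithm}[ht]
\caption{Group selection}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $X_1,\ldots,X_J$, $T$, and the output of Algorithm~\ref{alg1}.
\STATE Let $\mB$ consist of the $T$ groups with the smallest $\|P_{\hat U}^\perp X_j\|_F$.
\ENSURE $\hat\A=\{j\in\mB:\|(P_\mB-P_{\mB\setminus\{j\}})y_0\|^2>4K\}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical properties}
The prediction results use three conditions.
\begin{itemize}
\item[(C1)] The noise $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $\beta^*$, and $\sigma$ is known.
\item[(C2)] The vectors $\beta_j^*\sim\mathcal N(\bar\beta_j,\gamma_jI)$, $j\in\A^*$, are independent. The nonempty set $\A^*$, the means $\bar\beta_j$, the variances $\gamma_j>0$ and the error $e$ are deterministic and unknown.
\item[(C3)] We have $n,p\leqslant N$ and $\|e\|^2\leqslant N\sigma^2$. Every group satisfies $\|X_j\|^2\leqslant n$ and $n\E\|\beta_j^*\|^2\leqslant N\sigma^2$.
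\end{itemize}
The deterministic objects in (C2) may be chosen with full knowledge of $X$. A known covariance within a group can be absorbed into $X_j$. The bound on $\|X_j\|$ is only a normalization, and it holds for the groupwise orthonormal designs of \cite{ZZZW}. Groups may be rank deficient, nearly collinear or duplicated.

We measure the size of a group's mean against its random part by
\[
\phi_j=\Big(1+\frac{\|\bar\beta_j\|^2}{\gamma_jp_j}\Big)^{1/2},\qquad\text{and put}\qquad d^*=\sum_{j\in\A^*}\phi_jp_j .
\]
For centered coefficients, $d^*=\#\{\A^*\}$. The price per group is
\[
D=\exp(C_0\zeta)=\exp\{C_0(L^2\log L/\eta)^{1/3}\},
\]
where $C_0$ is a sufficiently large absolute constant. Throughout the allowed range of $\eta$, we have $D=N^{o(1)}$.

\subsection{Statistical properties}
\subsubsection{Oracle risk}

\begin{theorem}\label{main}
Assume (C1)--(C3) and let
\[
\Delta=\eta\sum_{j\in\A^*}\phi_j(p_j+D)+\frac{\|e\|^2}{\eta^3\sigma^2}.
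\]
For every design, the output of Algorithm~\ref{alg1} satisfies:
\begin{itemize}
\item[(i)] $\E\|\hat\mu-\mu\|^2\leqslant\sigma^2(d^*+C\Delta)$;
\item[(ii)] $\E(\dim\hat U-d^*)_+\leqslant C\Delta$;
\item[(iii)] with probability at least $1-2\eta$, every $j\in\A^*$ has
\[
\gamma_j\|P_{\hat U}^\perp X_j\|_F^2\leqslant\eta\sigma^2\{2p_j+(s^*)^2D\}.
\]
\end{itemize}
Expectations are over $\beta^*$, $\varepsilon$ and the randomness of the algorithm.
\end{theorem}

\noindent\textbf{Proof sketch.} \textit{Given all answers so far, $\beta_j^*$ is still Gaussian. If its conditional precision jumps in some direction, group $j$ is likely to be hit. A group can be hit only a few times, so a supermartingale bounds $\gamma_j\|M_j\|$ by a subpolynomial quantity. The average conditional precision barely changes. This validates the heuristic of Section~2.1, up to an additive error governed by $\gamma_j\|M_j\|$. The random tiers convert a bound on the number of raises into a bound on $Q$ at all times. Finally, $Q$ controls both $\df$ and $\dim V$.}

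\begin{corollary}\label{oracle}
Assume (C1)--(C3) with $N=n^{O(1)}$ and $e=0$. Suppose that $\#\{\A^*\}/s^*\geqslant\exp\{(\log n)^{3/4}\}$, and take $\eta=L^{-1/10}$. If all $\bar\beta_j=0$, then, uniformly over designs and sets $\A^*$,
\[
\frac1n\E\|\hat\mu-\mu\|^2\leqslant(1+o(1))\,\frac{\sigma^2\#\{\A^*\}}n .
\]
If instead $\gamma_jp_j\geqslant\rho^2\|\bar\beta_j\|^2$ for all $j\in\A^*$, the bound is multiplied by $\sqrt{1+\rho^{-2}}$.
\end{corollary}

The constant one cannot be lowered. For centered coefficients, the Bayes estimator that knows $\A^*$ and the $\gamma_j$ has total risk $\sigma^2\sum_i\lambda_i/(\lambda_i+\sigma^2)$, where the $\lambda_i$ are the nonzero eigenvalues of the covariance of $\mu$. This equals $(1-o(1))\sigma^2\#\{\A^*\}$ whenever $X_{\A^*}$ has full column rank and $\min_i\lambda_i/\sigma^2\to\infty$. The corollary places no restriction on $s^*$. Theorem~\ref{main} also covers small groups: for singletons with centered coefficients it gives total risk $\sigma^2s^*N^{o(1)}$.

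Large groups arise naturally from basis expansions. Let $z_{ij}$ be arbitrary covariate values, let $\psi_1,\psi_2,\ldots$ be known functions with $|\psi_k|\leqslant\sqrt2$, and let $b>0$ be known. Consider
\[
\mu_i=\sum_{j\in\A^*}f_j(z_{ij}),\qquad f_j=\sum_{k\geqslant1}k^{-b-1/2}\theta_{jk}\psi_k,
\]
with independent $\theta_{jk}\sim\mathcal N(0,\gamma_j)$ and $\gamma_j\leqslant1$. This is the usual Gaussian series prior of smoothness $b$.

\begin{corollary}\label{additive}
In this model, suppose that (C1) holds with $\sigma=1$ and that $J\leqslant n^c$ for a constant $c$. A polynomial-time estimator satisfies
\[
n^{-1}\E\|\hat\mu-\mu\|^2\leqslant C_{b,c}\,s^*n^{-2b/(2b+1)} .
\]
\end{corollary}

This is the familiar minimax rate for sparse additive models with polynomially many covariates \cite{RWY}. The fast rates in \cite{MGB,RWY} hold for deterministic components, but assume a compatibility condition or independent covariates.

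\subsubsection{Selection consistency}
Selection requires the groups to be identifiable. Fix $\alpha\in[\eta,1]$.
\begin{itemize}
\item[(C4)] We have $e=0$, and all groups have size $K\geqslant D$. The integer $T\leqslant J$ satisfies $T\geqslant(1+\alpha)\sum_{j\in\A^*}\phi_j$.
\item[(C5)] The minimum group signal $\vartheta=K\min_{j\in\A^*}\gamma_j$ satisfies
\[
n\,c_*(T)\,\vartheta\geqslant40\sigma^2\{K+(s^*)^2D\}.
\]
\end{itemize}

\begin{theorem}\label{select}
Under (C1)--(C5), the following holds with probability at least $1-C\eta/\alpha$. Algorithm~\ref{alg2} returns $\hat\A=\A^*$. If also $T\geqslant2s^*$, least squares on $\hat\A$ is the unique solution of \eqref{bsgs} with $s=s^*$.
\end{theorem}

\noindent\textbf{Proof sketch.} \textit{By Theorem~\ref{main}, all relevant groups are close to a subspace of dimension noticeably below $TK$. Such a subspace cannot be close to $T$ independent groups. Hence $\mB\supseteq\A^*$, and a least squares fit on $\mB$ finishes the selection.}

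\medskip
For fixed $\alpha$ and $\eta=L^{-1/10}$, the probability tends to one. For centered coefficients we may take $T=\lceil(1+\alpha)s^*\rceil$. Condition (C5) can then hold with $n=TK$ observations, close to the $s^*K$ that the oracle needs. No upper sparse eigenvalue appears, and $c_*(T)$ may be polynomially small if the signal is correspondingly strong. For comparison, the signal condition in \cite{ZZZW} is $n\vartheta\gg TK\log p\log\log n$. When $c_*(T)$ and $\sigma$ are constants and $s^*D\leqslant K$, condition (C5) is weaker than that.

\subsection{Computational properties}
We count operations on real numbers. A Gaussian draw has unit cost, and an eigendecomposition has cubic cost.

\begin{theorem}\label{time}
Algorithms~\ref{alg1} and~\ref{alg2} always stop after $O(N^7)$ operations.
\end{theorem}

The exponent does not depend on $s^*$, $\eta$, the group sizes or the design.

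\section{Conclusion}
For Gaussian coefficients and groups above a subpolynomial size, the oracle risk is attainable in polynomial time for every design. When the groups are identifiable and the signal is strong enough, the same method solves BSGS exactly.

The results are theoretical. The polynomial and the constants are too large for practice, and we report no experiments. We assumed Gaussian noise of known variance, and outside Theorem~\ref{select} the estimator need not use few groups. We do not know whether the price $D$ per group can be reduced to a power of $\log N$, or whether the factor $(s^*)^2$ in (C5) is needed.

\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{moves}}
The matrices $\Sigma$ and $P_V^\perp$ commute, so $\sum_jw_jZ_jZ_j^\top=I-\lambda\Sigma^{-1}\preceq I$. The ridge regression identity gives
\[
x^\top\Omega x=\min_{v\in V,\ b}\Big\{\frac1\lambda\Big\|x-v-\sum_jX_jb_j\Big\|^2+\sum_j\frac{\|b_j\|^2}{w_j}\Big\}.
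\]
This proves the rest of (i). It also shows that absorbing $x$ gives $Q'=\min_c(\mu-cx)^\top\Omega(\mu-cx)$, which is the formula in (ii). With $\Gamma=\sum_jw_jX_jX_j^\top$, we have $\det(\Sigma/\lambda)=\det(I+\Gamma^{1/2}P_V^\perp\Gamma^{1/2}/\lambda)$. This does not increase when $V$ grows, so (ii) follows.

For (iii), let $E=\eta\sum w_jZ_jZ_j^\top$, summed over the raised groups, and let $m=\Omega^{1/2}\mu$. Then $0\preceq E\preceq\eta I$ and $\Sigma'=\Sigma^{1/2}(I+E)\Sigma^{1/2}$. Hence
\[
\Psi'-\Psi=\log\det(I+E)-m^\top E(I+E)^{-1}m\leqslant\eta\sum w_j\Big(\tr M_j-\frac{S_j}{1+\eta}\Big)\leqslant0 .
\]

For (iv), part (i) gives $Q'-Q\leqslant aQ'$. No ratio $w_j/\lambda$ increases, so neither does $\det(\Sigma/\lambda)$. If $\lambda=\eta^2$, each eigenvalue $1+x$ of $\Sigma/\lambda$ becomes $1+(1-a)x$. Its logarithm falls by at least $ax/(1+x)$, and these terms sum to $a\,\df$. \qed

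\subsection{Proof of Lemma~\ref{split}}
For the $i$th query, at level $\tau$, put $\sigma_i^2=\eta^2\tau^2$. Define $\sigma_0$ by $\sum_{i\geqslant0}\sigma_i^{-2}=1$, so that $\sigma_0^{-2}\geqslant1-\eta$. Draw independent $\xi_i\sim\mathcal N(0,\sigma_i^2I)$, and let
\[
\bar\xi=\sum_{i\geqslant0}\sigma_i^{-2}\xi_i,\qquad y_i=y+\xi_i-\bar\xi .
\]
The vector $\bar\xi$ is standard Gaussian and uncorrelated with every $\xi_i-\bar\xi$. Therefore $(y_i-\mu)_i$ has the law of $(\xi_i)_i$ and is independent of $\mu$. Since $\Omega\preceq\eta^{-2}I$, we may answer the $i$th query by $\Omega^{1/2}y_i+\tau(I-\eta^2\Omega)^{1/2}\xi'$, with a fresh standard Gaussian $\xi'$. Its noise has covariance $\tau^2I$. \qed

\subsection{Auxiliary lemmas}
We use three standard facts about a standard Gaussian vector $\xi$.
\begin{itemize}
\item A $1$-Lipschitz function of $\xi$ exceeds its mean by more than $\sqrt{2x}$ with probability at most $\exp(-x)$.
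\item For $c_i\geqslant0$, the sum $\sum_ic_i(\xi_i^2-1)$ exceeds $2\|c\|\sqrt x+2x\max_ic_i$ with probability at most $\exp(-x)$. It falls below $-2\|c\|\sqrt x$ with probability at most $\exp(-x)$ \cite[Lemma~1]{LM}.
\item For any matrix $A$ and vector $c$, $\Pr(\|A\xi+c\|\leqslant x)\leqslant\Pr(\|A\xi\|\leqslant x)$ \cite{And}.
\end{itemize}

We analyze the \emph{ideal run}, in which the queries are answered as defined whether or not the tiers are regular. By Lemma~\ref{split}, it has the law of the actual run when the tiers are regular. Let $I_1=RBI_0$ be the number of steps. The parameter choices give $L^{2/3}\leqslant\zeta\leqslant L$ and
\begin{equation}\label{par}
\begin{gathered}
5L/\eta\leqslant aI_1\leqslant6L/\eta,\qquad R\leqslant6\zeta/\log L,\qquad I_1\leqslant N^4,\qquad \kappa F\tau_1^2\leqslant\exp(C\zeta),\\
(1-a)^{-2I_0}\leqslant1+3\eta,\qquad(1-a)^{-BI_0}\leqslant F .
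\end{gathered}
\end{equation}
Each weight starts at one and never exceeds $(1+\eta)N^7$. All coolings together divide it by at most $\exp(7L/\eta)$. Consequently,
\begin{equation}\label{raises}
\text{each group is raised at most }8L/\eta^2\text{ times.}
\end{equation}

For $j\in\A^*$, put
\[
x_j=\gamma_j\tr M_j,\qquad r_j=\gamma_j\|M_j\|.
\]
Let $\bar x_j$, $\bar r_j$ and $\bar Q$ be the maxima of $x_j$, $r_j$ and $Q$ over all states of the run. By (C3), $\gamma_j\leqslant N/n$, so initially $r_j\leqslant1$ and $x_j\leqslant p_j$. Quantities at a step refer to the state in which its query is made.

\begin{lemma}\label{post}
Fix $j\in\A^*$ and a query. Condition on the tiers, the coefficients of the other groups, the earlier answers, and the draws made so far in line~\ref{sample}. Then $\beta_j^*$ is Gaussian with covariance $\gamma_jA_j^{-1}$, where
\[
A_j=I+\gamma_j\sum_{\text{earlier queries}}\tau^{-2}M_j .
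\]
\end{lemma}
\begin{proof}
The states and the sampling probabilities are functions of the conditioning variables. So the conditional density of $\beta_j^*$ is proportional to its prior density times $\prod\exp\{-\|z-\Omega^{1/2}\mu\|^2/(2\tau^2)\}$, the product being over earlier queries. The logarithm is quadratic in $\beta_j^*$, with Hessian $-A_j/\gamma_j$.
\end{proof}

The next lemma controls the leading eigenvalues.

\begin{lemma}\label{spike}
For $j\in\A^*$ and any regular tiers, $\E(\sqrt{\bar r_j}\mid\text{tiers})\leqslant\exp(C\zeta)$.
\end{lemma}
\begin{proof}
Let $\rho_t$ be the value of $r_j/\tau_1^2$ at line~\ref{probe} of epoch $t$. Put $\chi_t=1+2(\rho_1+\cdots+\rho_t)$ and $\chi_0=1$. By Lemma~\ref{moves}(i) and \eqref{par}, we have $r_j\leqslant F\tau_1^2\rho_t$ from that moment up to and including line~\ref{probe} of the next epoch, or to the end of the run. Since $\rho_1\leqslant1$, it follows that
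\[
\chi_t\leqslant3F\chi_{t-1},\qquad \bar r_j\leqslant F\tau_1^2\chi_R .
\]
By \eqref{budget}, the steps of epoch $t$ add at most $\rho_t$ to $\|A_j\|$, and so does its query at level $\tau_1$. Thus $\|A_j\|\leqslant\chi_{t-1}$ at line~\ref{probe} of epoch $t$.

Condition as in Lemma~\ref{post} for that query, and suppose $M_j\neq0$. Since $\|Z_j^\top q_j\|^2=\|M_j\|$, the statistic $q_j^\top z/\tau_1$ is Gaussian with variance at least
\[
1+\rho_t/\chi_{t-1}\geqslant\chi_t/(2\chi_{t-1}).
\]
Bounding its density by the maximum, group $j$ fails to be hit with probability at most $4\sqrt{2\ell/\pi}\,\sqrt{\chi_{t-1}/\chi_t}$.

Let $m_t$ be the number of hits of group $j$ in the first $t$ epochs, and let $Y_t=\sqrt{\chi_t}\,(3F)^{-m_t/2}$. A hit gives $Y_t\leqslant Y_{t-1}$. Otherwise $Y_t/Y_{t-1}=\sqrt{\chi_t/\chi_{t-1}}$. The conditional mean of $Y_t/Y_{t-1}$ is therefore at most $1+4\sqrt{2\ell/\pi}\leqslant\ell$. This also holds if $M_j=0$, when the ratio is one. Hence $\E Y_R\leqslant\ell^R$.

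After $\lceil2L/\zeta\rceil$ hits we would have $u_j\geqslant N\geqslant p_j$. Once $u_j\geqslant p_j$, line~\ref{sat} makes $M_j=0$ permanently and there are no further hits. So $m_R\leqslant3L/\zeta$, and \eqref{par} gives
\[
\E\sqrt{\chi_R}\leqslant\ell^R(3F)^{3L/(2\zeta)}\leqslant\exp(C\zeta).\qedhere
\]
\end{proof}

At step $i$, let $k_{ij}$ be the number of $h\in\{1,\ldots,H\}$ with $S_j>(1+7\eta)h^2\Theta_j$. We set $k_{ij}=0$ instead if $w_j>N^7$. Put $b_j=\phi_j\sqrt{p_j}+\sqrt{2\ell}$.

\begin{lemma}\label{good}
The following hold on an event $\mE$ of probability at least $1-N^{-14}$.
\begin{itemize}
\item[(a)] The tiers are regular, and $\|\beta_j^*\|\leqslant\sqrt{\gamma_j}\,b_j$ for all $j\in\A^*$.
\item[(b)] At every step, with tier $h$, all groups have $|\hat S_j-S_j|\leqslant\eta S_j+\eta h^2\Theta_j$.
\item[(c)] At every step, all $j\in\A^*$ have $(1-\eta)(x_j-\kappa r_j)_+^2\leqslant\gamma_jS_j\tr A_j$.
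\item[(d)] All $j\in\A^*$ have $\sum_ik_{ij}\leqslant2H(\ell+|\{i:h_i\leqslant k_{ij}\}|)$.
\end{itemize}
\end{lemma}
\begin{proof}
There are at most $CN^5$ individual claims. We show that each fails with probability at most $4\exp(-\ell)=4N^{-20}$.

(a) In a block, the number of tiers equal to one has mean $I_0/H\geqslant20L/\eta^3$, and $\sum h_i^{-2}$ has mean at most $2I_0/H$. Chernoff's bound gives regularity. The bound on $\|\beta_j^*\|$ follows from Gaussian concentration, since $\E\|\beta_j^*\|^2=\gamma_j\phi_j^2p_j$.

(b) Condition on $\mu$, the tiers and the past. With $\tau=h\tau_2$,
\[
\hat S_j-S_j=2\tau\xi^\top Z_jZ_j^\top\Omega^{1/2}\mu+\tau^2(\|Z_j^\top\xi\|^2-\tr M_j).
\]
Outside probability $4\exp(-\ell)$, its absolute value is at most
\[
2\tau\sqrt{2\ell\|M_j\|S_j}+2\tau^2\sqrt{\ell\|M_j\|\tr M_j}+2\tau^2\ell\|M_j\|
\leqslant\eta S_j+\eta h^2\tr M_j+\frac{5h^2\ell\tau_2^4}{\eta}\|M_j\| .
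\]
The right side equals $\eta S_j+\eta h^2\Theta_j$.

(c) Let $l=\lceil4\ell/\eta^2\rceil\leqslant\kappa$. The claim is trivial if $p_j\leqslant l$. Otherwise, condition as in Lemma~\ref{post}. Then $X_j^\top\Omega\mu$ is Gaussian with covariance $\gamma_jM_jA_j^{-1}M_j$. Let $c_1\geqslant c_2\geqslant\cdots$ be the eigenvalues of this matrix, and let $c_i'=\min(c_i,c_l)$. Then $\|c'\|^2\leqslant(\sum_ic_i')^2/l$. By the second and third Gaussian facts, outside probability $\exp(-\ell)$,
\[
S_j\geqslant(1-2\sqrt{\ell/l})\sum_ic_i'\geqslant(1-\eta)\sum_{i>l}c_i .
\]
Let $\Pi$ project onto the eigenvectors with $i>l$. By Cauchy--Schwarz,
\[
x_j-lr_j\leqslant\gamma_j\tr(\Pi M_j)\leqslant\gamma_j\|\Pi M_jA_j^{-1/2}\|_F\|A_j^{1/2}\|_F=\Big(\gamma_j\tr A_j\sum_{i>l}c_i\Big)^{1/2}.
\]
The two displays give (c).

(d) In the ideal run, $k_{ij}$ is determined by $\beta^*$ and the history before step $i$, and $h_i$ is independent of these. So the conditional mean of $\exp(-1\{h_i\leqslant k_{ij}\})$ is at most $\exp\{-k_{ij}/(2H)\}$. Hence $\exp\sum_i(k_{ij}/(2H)-1\{h_i\leqslant k_{ij}\})$ has mean at most one, and Markov's inequality applies.
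\end{proof}

We now obtain the sharp bounds on the traces and on $Q$.

\begin{lemma}\label{energy}
On $\mE$, no raise increases $\Psi$. Moreover, for all $j\in\A^*$,
\begin{equation}\label{xbar}
\bar x_j\leqslant(1+13\eta)p_j+4\kappa\bar r_j,
\end{equation}
and
\begin{equation}\label{qbar}
\bar Q\leqslant(1+C\eta)\Big\{\sum_{j\in\A^*}b_j\sqrt{p_j+5\kappa\bar r_j}+\frac{\|e\|^2}{\eta^3}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
By (C3) and Lemma~\ref{good}(a), $\|\mu\|\leqslant N^2$. So $Q\leqslant1$ initially, and $Q\leqslant N^6$ always.

By Lemma~\ref{good}(b), a raised group has $(1+\eta)S_j>(1+3\eta)\Theta_j$. Thus $S_j\geqslant(1+\eta)\tr M_j$, and Lemma~\ref{moves}(iii) gives the first claim. Likewise,
\begin{equation}\label{notraised}
S_j\leqslant(1+7\eta)h^2\Theta_j\quad\text{if $w_j\leqslant N^7$ and group $j$ is not raised at tier $h$.}
\end{equation}

Every state occurs either within $2I_0$ coolings of the start, or within $2I_0$ coolings after every step of some block. Over such a period, $x_j$ and $Q$ grow by a factor of at most $1+3\eta$. It therefore suffices to bound each of them at one step of every block.

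\emph{The trace.} By regularity and \eqref{raises}, every block has a step with tier one at which group $j$ is not raised. If $w_j>N^7$ there, then $w_jM_j\preceq I$ gives $x_j\leqslant p_j$. Otherwise \eqref{notraised} and Lemma~\ref{good}(c) give
\[
(x_j-\kappa r_j)_+^2\leqslant(1+9\eta)(x_j+\kappa r_j)\tr A_j .
\]
The left side is at least $(x_j+\kappa r_j)(x_j-3\kappa r_j)$. Also $\tr A_j\leqslant p_j+\eta^3\bar x_j$, by \eqref{budget}. In either case we obtain
\[
\bar x_j\leqslant(1+3\eta)\{(1+9\eta)(p_j+\eta^3\bar x_j)+3\kappa\bar r_j\},
\]
and rearranging proves \eqref{xbar}.

\emph{The quantity $Q$.} By \eqref{notraised}, group $j$ is raised whenever $h_i\leqslant k_{ij}$. Hence Lemma~\ref{good}(d) and \eqref{raises} give
\begin{equation}\label{ksum}
\sum_ik_{ij}\leqslant2H(20L+8L/\eta^2)\leqslant\eta I_0 .
\end{equation}
If $w_j\leqslant N^7$ at step $i$, then $S_j\leqslant(1+7\eta)(1+k_{ij})^2\Theta_j$. This follows from the definition of $k_{ij}$, because $S_j\leqslant\|M_j\|Q\leqslant H^2\Theta_j$ forces $k_{ij}<H$. If $w_j>N^7$, then Lemma~\ref{moves}(i) gives $\gamma_jS_j\leqslant\gamma_jQ/w_j\leqslant1$. In both cases, by \eqref{xbar},
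\begin{equation}\label{score}
\sqrt{\gamma_jS_j}\leqslant(1+C\eta)(1+k_{ij})\sqrt{p_j+5\kappa\bar r_j}.
\end{equation}
Since $\Omega\preceq\eta^{-2}I$,
\[
Q=\sum_{j\in\A^*}\beta_j^{*\top}X_j^\top\Omega\mu+e^\top\Omega\mu\leqslant\sum_{j\in\A^*}b_j\sqrt{\gamma_jS_j}+\eta Q+\frac{\|e\|^2}{\eta^3}.
\]
Insert \eqref{score} and average over a block. By \eqref{ksum}, each $k_{ij}$ has average at most $\eta$. So some step of the block satisfies a bound of the form \eqref{qbar}, which completes the proof.
\end{proof}

\begin{lemma}\label{dimension}
On $\mE$, the state chosen by Algorithm~\ref{alg1} has $\df\leqslant(\bar Q+1)/(1-\eta)$. At the end of the ideal run, $\E\dim V\leqslant2(R+1)+\eta\E\bar Q$.
\end{lemma}
\begin{proof}
On $\mE$, the initial state has $\Psi\leqslant np/N^4+1\leqslant2$, and only cooling can increase $\Psi$. The parameter $\lambda$ reaches $\eta^2$ within $5L/a\leqslant\eta I_1$ steps. Let $\df_{\min}$ be the smallest recorded $\df$. Since $\Psi\geqslant0$, Lemma~\ref{moves}(iv) gives
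\[
0\leqslant2+aI_1\bar Q-(1-\eta)aI_1\df_{\min}.
\]
The first claim follows because $aI_1\geqslant2$.

For the second claim, condition on $\beta^*$ and the history up to the start of an epoch, and let $Q_0$ be the value of $Q$ there. Imagine that line~\ref{sample} made $\lceil W\rceil$ draws. By Lemma~\ref{moves}(ii), each draw lowers $Q$ on average by
\[
W^{-1}\sum_ju_j(q_j^\top\Omega^{1/2}\mu)^2,
\]
evaluated just before that draw. The decrements sum to at most $Q_0$. The actual run stops just before a uniformly chosen one of these draws. At line~\ref{probe} we therefore have
\[
\E\sum_ju_j(q_j^\top\Omega^{1/2}\mu)^2\leqslant\E Q_0\leqslant\E\bar Q .
\]
A hit requires $|q_j^\top\Omega^{1/2}\mu|>\sqrt{2\ell}\,\tau_1$ or $|q_j^\top\xi|>\sqrt{2\ell}$. Only groups with $u_j<p_j$ can be hit. So the expected increase of $W$ in an epoch is at most
\[
\exp(\zeta)\{\E\bar Q/\tau_1^2+2p\exp(-\ell)\}.
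\]
Initially $W\leqslant1$, so its final value satisfies $\E W_{\rm end}\leqslant2+\eta\E\bar Q/(R+1)$. Line~\ref{sample} adds at most $W_{\rm end}$ dimensions per epoch. Line~\ref{sat} adds at most $W_{\rm end}$ dimensions in total. Hence $\dim V\leqslant(R+1)W_{\rm end}$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
We first dispose of the complement of $\mE$. We always have
\[
\dim\hat U\leqslant N,\qquad \bar Q\leqslant\|\mu\|^2/\eta^2,\qquad \|\hat\mu-\mu\|^2\leqslant\|\mu\|^2+\|y_0-\mu\|^2 .
\]
By (C3), each of these has second moment at most $N^8$. By Cauchy--Schwarz, the complement of $\mE$ contributes at most one to each expectation.

By Lemma~\ref{spike} and \eqref{par},
\begin{equation}\label{half}
\E[\sqrt{\kappa\bar r_j}\,1_\mE]\leqslant\exp(C\zeta).
\end{equation}
The variable $b_j\sqrt{p_j+5\kappa\bar r_j}-\phi_jp_j$ is nonnegative. By \eqref{half}, its expectation on $\mE$ is at most $\phi_j\sqrt{p_j}\exp(C\zeta)$. This is at most $\eta\phi_j(p_j+D)$ when $C_0$ is large enough. Now \eqref{qbar} gives
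\begin{equation}\label{qmean}
\E(\bar Q-d^*)_+\leqslant C\Delta .
\end{equation}

In the chosen state, $\lambda=\eta^2$. So each eigenvalue of $\Sigma$ that is at least $\eta$ contributes at least $1-\eta$ to $\df$. By Lemma~\ref{dimension}, on $\mE$,
\[
\dim\hat U\leqslant\dim V+(\bar Q+1)/(1-\eta)^2 .
\]
Part (ii) follows from Lemma~\ref{dimension} and \eqref{qmean}, since $R+1\leqslant\eta D$ and $\eta d^*\leqslant\Delta$.

The subspace $\hat U^\perp$ lies in $V^\perp$ and is spanned by eigenvectors of $\Sigma$ with eigenvalue below $\eta$. Hence
\begin{equation}\label{bias}
P_{\hat U}^\perp\preceq\eta\,\Omega .
\end{equation}
Given regular tiers, $\varepsilon_0$ is independent of $\beta^*$ and of the run. Therefore
\[
\E[\|\hat\mu-\mu\|^21_\mE]\leqslant\E\Big[\Big(\eta\bar Q+\frac{\dim\hat U}{1-\eta}\Big)1_\mE\Big]\leqslant d^*+C\Delta,
\]
which proves (i).

For (iii), \eqref{bias} and \eqref{xbar} give $\gamma_j\|P_{\hat U}^\perp X_j\|_F^2\leqslant\eta(2p_j+4\kappa\bar r_j)$ on $\mE$. For large $C_0$, \eqref{half} and Markov's inequality give
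\[
\Pr\{4\kappa\bar r_j>(s^*)^2D,\ \mE\}\leqslant\eta/s^* .
\]
A union bound over $\A^*$ finishes the proof. \qed

\subsection{Proofs of Corollaries~\ref{oracle} and~\ref{additive}}
In Corollary~\ref{oracle}, $\log D=O(L^{7/10}(\log L)^{1/3})=o((\log n)^{3/4})$. So $s^*D\leqslant\#\{\A^*\}$ for large $n$, and $\Delta\leqslant2\eta\#\{\A^*\}\max_j\phi_j$. We have $\phi_j=1$ in the first case and $\phi_j\leqslant\sqrt{1+\rho^{-2}}$ in the second. Apply Theorem~\ref{main}(i).

In Corollary~\ref{additive}, let $K=\lceil n^{1/(2b+1)}\rceil$ and $c_b^2=2\sum_kk^{-2b-1}$. Give $X_j$ the entries $k^{-b-1/2}\psi_k(z_{ij})/c_b$ for $k\leqslant K$, so that $\|X_j\|^2\leqslant n$. The terms with $k>K$ form an error $e$ that is independent of $\beta^*$ and satisfies
\[
\E\|e\|^2\leqslant ns^*K^{-2b}/b\leqslant s^*K/b .
\]
Take $\eta=1/100$, let $N$ be a large fixed power of $n$, and condition on $e$. When $\|e\|^2\leqslant N$, Theorem~\ref{main}(i) applies, and $D\leqslant C_{b,c}K$. This case contributes $O(s^*K)$ to the total risk. The other case has probability at most $s^*K/(bN)$. The second moment of the loss is bounded by a power of $n$ that does not depend on $N$. By Cauchy--Schwarz, that case contributes $O(1)$ if the exponent of $N$ is large enough. \qed

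\subsection{Proof of Theorem~\ref{select}}
Write $c_*=c_*(T)$. By (C4), $\Delta\leqslant2\eta d^*$ and $TK\geqslant(1+\alpha)d^*$. The following three statements hold outside probability $C\eta/\alpha$.
\begin{itemize}
\item We have $\dim\hat U\leqslant(1+\alpha/2)d^*\leqslant(1-\alpha/4)TK$, by Theorem~\ref{main}(ii) and Markov's inequality.
\item Every $j\in\A^*$ has $\|P_{\hat U}^\perp X_j\|_F^2\leqslant\eta nc_*K/20$, by Theorem~\ref{main}(iii) and (C5).
\item Every $j\in\A^*$ has $nc_*\|\beta_j^*\|^2\geqslant nc_*\vartheta/2\geqslant20K$, by the Gaussian facts and $K\geqslant D\geqslant16\ell$.
\end{itemize}
The projection $P_\mB$ has rank $TK$, and $X_\mB X_\mB^\top\succeq nc_*P_\mB$. Thus
\[
\sum_{j\in\mB}\|P_{\hat U}^\perp X_j\|_F^2\geqslant nc_*\tr(P_{\hat U}^\perp P_\mB)\geqslant nc_*(TK-\dim\hat U)\geqslant\alpha nc_*TK/4 .
\]
Some member of $\mB$ is therefore strictly farther from $\hat U$ than every relevant group. By the definition of $\mB$, this gives $\A^*\subseteq\mB$.

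For $j\in\mB$, the vector $(P_\mB-P_{\mB\setminus\{j\}})\mu$ vanishes if $j\notin\A^*$. If $j\in\A^*$, it equals $X_\mB b$ for some $b$ whose $j$th group is $\beta_j^*$, so its norm is at least $\sqrt{20K}>4\sqrt K$. Given the tiers, $\mB$ is independent of $\varepsilon_0$. So, outside probability $N\exp(-\ell)$, each of these rank-$K$ projections maps $\varepsilon_0$ to a vector of norm at most $\sigma_0(\sqrt K+\sqrt{2\ell})\leqslant2\sqrt K$. Hence $\hat\A=\A^*$.

Now let $T\geqslant2s^*$. Take $\A\neq\A^*$ with $|\A|=s^*$, and put $k=|\A\setminus\A^*|$ and $\mathcal C=\A\cup\A^*$. The residual sum of squares of $\A$ exceeds that of $\A^*$ by
\[
\|(P_{\mathcal C}-P_\A)y\|^2-\|(P_{\mathcal C}-P_{\A^*})\varepsilon\|^2 .
\]
Both projections have rank $kK$, and there are at most $N^{2k}$ such sets $\A$ for each $k$. Outside probability $2\sum_{k\geqslant1}N^{2k}\exp(-k\ell)$, all these projections map $\varepsilon$ to vectors of norm at most $2\sqrt{kK}$. As above, $\|(P_{\mathcal C}-P_\A)\mu\|>4\sqrt{kK}$, so the difference is positive. Every smaller set of groups lies in some such $\A$, and $X_{\A^*}$ has full column rank. The solution of \eqref{bsgs} is therefore unique and equals least squares on $\A^*$. \qed

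\subsection{Proof of Theorem~\ref{time}}
There are $I_1\leqslant N^4$ steps and $R\leqslant N$ epochs. We always have $u_j\leqslant p_j\exp(\zeta)$, so $W\leqslant N^2$ and each epoch makes $O(N^2)$ absorptions. All matrices and statistics of one state can be computed in $O(N^3)$ operations. Generating the vectors $y_i$ of Lemma~\ref{split} costs $O(N^5)$. Algorithm~\ref{alg2} needs at most $N+1$ least squares fits. The total is $O(N^7)$. \qed

\end{document}
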